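# Continuous Actions Reduce to Finitely Many: Sharp Discretization Bounds for Smooth Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Most PAC guarantees for reinforcement learning with rich observations assume finitely many actions. Extensions to smooth continuous actions have been obtained one algorithm at a time, because rounding to a finite set appears unable to use higher-order smoothness. We show that it can, through a reduction that treats any reward-free model learner as a black box. Let actions lie in $[0,1]^m$, let the horizon be $H$, and let transitions be $\alpha$-Hölder in the action, with arbitrary and possibly hidden states. Our main result is an interpolation inequality for whole trajectories: two models that are $\xi$-close on a randomly shifted grid of $\tilde O(H^{m/\min(\alpha,2)})$ actions are $O(\xi^{\alpha/(\alpha+m)})$-close under every policy. The number of actions is only polylogarithmic in the accuracy, and both exponents are optimal. For fixed grids, $\Theta((H/\epsilon)^{m/\alpha}+(H\log(1/\epsilon))^{m/2})$ actions are necessary and sufficient to preserve model error up to a constant factor and an additive $\epsilon$. As applications, we improve the accuracy exponents known for FLAMBE and RAFFLE, and we learn low-rank POMDPs with any fixed memory length at the optimal rate $\epsilon^{-2-m/\alpha}$.

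## 1 INTRODUCTION

Reinforcement learning (RL) now has polynomial sample complexity guarantees for many models with large state spaces, including low-rank MDPs and several partially observed families. These guarantees usually contain a power of the number $K$ of actions. The power is $K^9$ for FLAMBE (Agarwal et al., 2020), $K^2$ for RAFFLE (Cheng et al., 2023), and $K^\ell$ for processes with memory $\ell$ (Efroni et al., 2022). They say nothing directly about a torque, a price or a dose.

Bennett, Kallus and Oprescu (2024) asked how to carry such results over to $\mathcal A=[0,1]^m$ when transitions are smooth in the action. They proved a one-step interpolation inequality, substituted it into the analyses of FLAMBE and RAFFLE, and proposed this as a template for other algorithms. They set discretization aside on the grounds that it cannot recover the finite-action rates as smoothness grows. They also asked for lower bounds.

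In this paper we give a general reduction, for every order of smoothness, and determine its cost. It needs no low-rank structure and does not look inside the algorithm. There are three results.

1. **Random grids need hardly grow with the accuracy.** Shift a coarse grid at random at every step. Accuracy under policies that use these grids implies accuracy under all policies, with the same exponent as in a one-step problem (Theorem 1). The dependence of an algorithm on $K$ therefore need not enter the exponent of $1/\epsilon$.
2. **Fixed grids use all orders of smoothness.** Every policy can be evaluated to accuracy $\epsilon$ by a bounded signed combination of policies on a grid of $O((H/\epsilon)^{m/\alpha}+(H\log(1/\epsilon))^{m/2})$ actions (Theorem 2).
3. **Both statements are sharp** (Theorem 3). Discretization does saturate, at smoothness two, but it does so in its dependence on the horizon.

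### 1.1 Related Work

**Continuous actions with function approximation.** The closest work is Bennett et al. (2024), whose Theorem 1 and Lemma 2 are the starting points of our Theorems 1 and 2. Antos et al. (2007) and Haußmann et al. (2026) use one-step inequalities for fitted Q-iteration. The latter obtain minimax exponents for smoothness at most two, under coverage assumptions. Kallus and Uehara (2020) evaluate deterministic policies offline. Their trajectory-weighted estimators have exponents that deteriorate with $H$, which they repair using marginal density ratios of an observed Markov state. Liu et al. (2021) and Maran et al. (2024) design specific algorithms for higher-order smoothness in bandits and in smooth MDPs.

**Discretization.** Classical bounds compare a policy with one rounded policy under Lipschitz assumptions (Chow and Tsitsiklis, 1991; Saldi et al., 2018). Sampled action sets are used in practice (Hubert et al., 2021), and random shifts are standard in quantization (Gray and Stockham, 1993). We know of no earlier result that transfers model accuracy from a bounded number of actions to all policies.

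**Extrapolation.** Varying a noise level and extrapolating to zero is Richardson's method, also used in quantum error mitigation (Temme et al., 2017). Becker et al. (2025) combine randomized rounding with polynomial interpolation to obtain dimension-free discretization inequalities for low-degree polynomials. Our proof of Theorem 1 uses an analytic family in the manner of Stein (1956), and weights scales as sparse grids do (Smolyak, 1963). One of our lower bounds uses Chebyshev polynomials, as is familiar from estimation of the unseen (Wu and Yang, 2019).

### 1.2 Overview of Paper

Section 2 defines smooth models and discretizations, and Section 3 explains where earlier arguments stop. Section 4 states the inequalities, the lower bounds and the reduction. Section 5 gives applications. All proofs are in Appendix A.

### 1.3 Notation

We write $[k]=\{0,\dots,k-1\}$ and $\beta=\min(\alpha,2)$. The norm $\|f\|_{C^\alpha}$ is the least common bound on the derivatives of $f$ of orders $0,\dots,k$ and on the $(\alpha-k)$-Hölder constants of those of order $k$, where $k$ is the largest integer below $\alpha$. Total variation distance is $\mathrm{TV}$, and Hellinger distance is given by $\mathcal H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Thus $\mathrm{TV}\le\mathcal H$.

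Constants $c,C>0$ depend only on $m$ and $\alpha$ and may change between occurrences. The notation $\tilde O$ also hides polylogarithmic factors. Since $\pi$ denotes a policy, we write $\varpi=3.14\ldots$

## 2 SMOOTH DECISION PROCESS SETTING

A *model* $M$ has a standard Borel state space $\mathcal S$, an initial law $\rho$, transitions $T_h(\cdot\mid s,a)$ for $h\in[H]$, and a measurable observation map $o_h=o(s_h)$. An MDP has $o(s)=s$. A POMDP is represented by including its noisy observation in the state. Policies may be randomized and may use the whole observed history.

Let $P_M^\pi$ be the law of $(o_0,a_0,\dots,a_{H-1},o_H)$. For models with a common observation space, put
$$\Delta(M,M')=\sup_\pi \mathrm{TV}(P_M^\pi,P_{M'}^\pi).$$
Reward-free learning asks for $\widehat M$ with $\Delta(M,\widehat M)\le\epsilon$. Such a model evaluates every policy to accuracy $\epsilon$ for every reward whose total lies in $[0,1]$. Neither rewards nor policies need be continuous.

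**Definition 1 (Smooth model).** Let $\mathcal A=[0,1]^m$, $\alpha>0$ and $L\ge1$. A model is *$(\alpha,L)$-smooth* if the function $a\mapsto\int v(s')\,T_h(ds'\mid s,a)$ has $C^\alpha$ norm at most $L$, for all $h$, $s$ and measurable $v:\mathcal S\to[-1,1]$.

**Definition 2 (Discretization).** A *discretization of size $K$* is a distribution $\nu$ on $\mathcal A^K$. It turns $M$ into a model $M_\nu$ with action set $[K]$. At each step, an independent *menu* $\mathbf a\sim\nu$ is appended to the state and the observation, and action $i$ executes $\mathbf a_i$. We put
$$\Delta_\nu(M,M')=\sup_\pi\mathrm{TV}(P^\pi_{M_\nu},P^\pi_{M'_\nu}),\qquad \mathcal H_\nu(M,M')=\sup_\pi\mathcal H(P^\pi_{M_\nu},P^\pi_{M'_\nu}).$$
When the menu is a fixed set $G$, we write $\Delta_G$.

One episode of $M$ simulates one episode of $M_\nu$, so any finite-action algorithm can be run on $M_\nu$. The question is how well $\Delta_\nu$ or $\mathcal H_\nu$ controls $\Delta$.

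## 3 LIMITATIONS OF EXISTING TRANSFER ARGUMENTS

Theorem 1 of Bennett et al. (2024) bounds the mean of a smooth nonnegative error under any action rule by its mean under uniform actions, raised to the power $\alpha/(\alpha+m)$. The state distribution is the same on both sides. Changing the earlier actions changes that distribution, so the inequality has to be applied inside each algorithm's proof. Treating a whole action sequence as one point of $\mathbb R^{mH}$ would give only the exponent $\alpha/(\alpha+mH)$.

Their Lemma 2 does compare whole trajectories. It perturbs each action at scale $r$ and pays $O(HLr^{\alpha})$, for $\alpha\le1$. Unbiased rounding extends this to $\alpha\le2$. No single rounding rule goes further, because moving $a_0$ by $r$ increases $\|a-a_0\|^2$ by $r^2$. This is the classical saturation of positive operators (Korovkin, 1960).

Higher-order interpolation avoids saturation by using negative weights. Their absolute sum exceeds one, however, so using them at every step can amplify statistical error exponentially in $H$.

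## 4 ERROR BOUNDS WITH FINITELY MANY ACTIONS

Our starting observation is that a signed rounding rule can have large weights while having a small effect on a smooth transition. The value of a policy therefore extends to a polynomial of slow growth in complex rounding weights. We can then extrapolate from weights that a policy can execute to weights that it cannot.

To remove boundary effects, we parametrize actions by the smooth periodic surjection
$$\chi:\mathbb R^m\to\mathcal A,\qquad \chi(x)_i=\sin^2(\varpi x_i).$$

### 4.1 Using Dithered Grids

**Definition 3 (Dithered grid).** Draw $U,U'$ independently and uniformly from $[0,1/N)^m$. The discretization $\nu_N$ offers the $2N^m$ actions $\chi(U+j/N)$ and $\chi(U'+j/N)$, for $j\in[N]^m$.

**Theorem 1 (Interpolation inequality for trajectories).** *Let $M,M'$ be $(\alpha,L)$-smooth, let $N\ge1$ and let $\gamma\in(0,1)$. Define*
$$D_1=\Delta_{\nu_N}(M,M'),\qquad \lambda_1=HLN^{-\beta},$$
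$$D_2=\mathcal H_{\nu_N}(M,M'),\qquad \lambda_2=\lambda_1+H^{1+\alpha/m}LN^{-\alpha}.$$
*Then for $p\in\{1,2\}$ and $\theta_p=p\alpha/(p\alpha+m)$,*
$$\Delta(M,M')\le \exp\!\big(1+C\gamma^{-1-2\alpha/m}\lambda_p\big)\,D_p^{(1-\gamma)\theta_p}.$$

For $p=1$ and fixed $\gamma$, the prefactor is constant with $O((HL)^{m/\beta})$ actions, whatever the accuracy. A further polylogarithmic factor in the number of actions removes the loss $\gamma$. Policies on so coarse a grid may be far from optimal, yet their trajectory laws determine the values of all other policies in a stable way.

The following special case extends the one-step inequality of Section 3 so that the earlier actions are discretized too. It applies to signed errors, such as Bellman residuals.

**Corollary 1.** *Let $M$ be an $(\alpha,L)$-smooth MDP, and let $f:\mathcal S\times\mathcal A\to[-1,1]$ satisfy $\|f(s,\cdot)\|_{C^\alpha}\le L$ for all $s$. Let $A_p$ be the prefactor in Theorem 1, and let $a_h$ denote the executed action. Then for every $h\in[H]$,*
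$$\sup_\pi\mathbb E_M^\pi|f(s_h,a_h)|\le 2A_p\Big(\sup_\pi\mathbb E^\pi_{M_{\nu_N}}|f(s_h,a_h)|^p\Big)^{(1-\gamma)\alpha/(p\alpha+m)}.$$

### 4.2 Using Fixed Grids

A finer grid gives a bound that is linear in the error. Let $G_N=\chi(\mathbb Z^m/N)$, which has at most $N^m$ points.

**Theorem 2 (Higher-order rounding).** *Let $\epsilon\in(0,1/2]$ and*
$$N\ge C\big[(HL/\epsilon)^{1/\alpha}+(HL\log(1/\epsilon))^{1/2}\big].$$
*For every deterministic policy $\pi$ there are $O(\log(1/\epsilon))$ policies $\pi_i$ with actions in $G_N$, and real weights with $\sum_i|c_i|\le C$, such that*
$$\Big|\mathbb E_M^\pi F-\sum_i c_i\,\mathbb E_M^{\pi_i}F\Big|\le\epsilon/2$$
*for every $(\alpha,L)$-smooth $M$ and every function $F(o_0,\dots,o_H)$ with $|F|\le1/2$. Consequently, any two such models satisfy*
$$\Delta(M,M')\le C\,\Delta_{G_N}(M,M')+\epsilon.$$

The policies and weights do not depend on the model, and the bound on the weights does not depend on $H$.

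### 4.3 Lower Bounds

**Theorem 3 (Limits of discretization).** *Let $H\ge2$. All models below are $(\alpha,1)$-smooth.*

*(a) For every discretization $\nu$ of size $K$ and every $\epsilon\in(0,c)$, there are two MDPs with*
$$\Delta=\epsilon,\qquad \Delta_\nu\le CK\epsilon^{1+m/\alpha},\qquad \mathcal H_\nu^2\le CK\epsilon^{2+m/\alpha}.$$

*(b) There are two rank-two MDPs with $\Delta=1$ such that every discretization of size $K$ has $\Delta_\nu\le\exp(-cHK^{-\beta/m})$. Distinguishing them with probability $2/3$ through such discretizations takes at least $\frac13\exp(cHK^{-\beta/m})$ episodes.*

*(c) For every $A\ge1$ there is $c_A>0$, depending also on $m$ and $\alpha$, with the following property. If $0<\epsilon\le c_A$ and a finite set $G$ satisfies $\Delta\le A\Delta_G+\epsilon$ for all pairs of models, then*
$$|G|\ge c_A\big[(H/\epsilon)^{m/\alpha}+(H\log(1/\epsilon))^{m/2}\big].$$

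Part (a) shows that the exponents $\theta_1,\theta_2$ cannot be increased. Part (b) shows that the exponential prefactor in $\lambda_1$ is necessary, and that polynomial sample complexity requires $\tilde\Omega(H^{m/\beta})$ actions even for infinitely smooth dynamics. For fixed $L$, part (c) matches Theorem 2 up to constants. Its logarithmic factor uses hidden states.

### 4.4 The Reduction

**Theorem 4 (Black-box reduction).** *Let $\mathcal M$ be any class of $(\alpha,L)$-smooth models. Suppose that for every $M\in\mathcal M$ and every $\nu$ of size $K$, an algorithm uses $n(K,\xi)$ episodes of $M_\nu$ and returns $\widehat M\in\mathcal M$ with $\Delta_\nu(M,\widehat M)\le\xi$, with probability at least $1-\delta$. Then, for $\epsilon\le1/2$, the same algorithm attains $\Delta(M,\widehat M)\le\epsilon$ with that probability in either of the following numbers of episodes:*

*(i) $n(K_0,c\epsilon)$, where $K_0=O\big((HL/\epsilon)^{m/\alpha}+(HL\log(1/\epsilon))^{m/2}\big)$;*

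*(ii) $n(K_1,c\epsilon^{1+m/\alpha})$, where $K_1=\tilde O\big((HL)^{m/\beta}\big)$.*

*If the algorithm guarantees $\mathcal H_\nu\le\xi$, it also suffices to use*

*(iii) $n(K_2,c\epsilon^{1+m/(2\alpha)})$, where $K_2=\tilde O\big((HL)^{m/\beta}+H(HL)^{m/\alpha}\big)$.*

For example, suppose that $n(K,\xi)$ scales as $K^b\xi^{-q}$. The resulting exponent of $1/\epsilon$ is $q+\min(b,q)\,m/\alpha$, or $q+\min(b,q/2)\,m/\alpha$ under a Hellinger guarantee. Both tend to the finite-action exponent $q$ as $\alpha\to\infty$.

## 5 CASE STUDIES

### 5.1 FLAMBE and RAFFLE

A model has *rank $d$* if $T_h$ has density $\phi_h(s,a)^\top\psi_h(s')$ with respect to a base measure $\mu$, where $\|\phi_h\|_2\le1$ and $\|\int\psi_hv\,d\mu\|_2\le\sqrt d$ for all $v:\mathcal S\to[0,1]$. In a low-rank MDP, the learner knows $\rho$ and finite classes $\Phi\ni\phi_h$ and $\Psi\ni\psi_h$, each pair from which defines a transition kernel.

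**Corollary 2.** *Suppose that every coordinate of $\phi(s,\cdot)$ has $C^\alpha$ norm at most $L_\Phi$, for all $\phi\in\Phi$ and all $s$. Run on a fixed grid, FLAMBE and RAFFLE attain $\Delta\le\epsilon$ with probability $1-\delta$ in*
$$\tilde O\big(\mathrm{poly}(H,d,L_\Phi,\log(|\Phi||\Psi|/\delta))\,\epsilon^{-q}\big)$$
*episodes. Here $q=10+9m/\alpha$ for FLAMBE and $q=2+2m/\alpha$ for RAFFLE.*

The table compares exponents of $1/\epsilon$ for unrestricted policies, with $\tau=m/\alpha$ and $\sigma=m/\min(\alpha,1)$.

| Algorithm | Bennett et al. (2024) | Corollary 2 |
|---|---|---|
| FLAMBE | $10+8\tau+(4\tau+5)\sigma$ | $10+9\tau$ |
| RAFFLE | $2+4\tau/(1-\tau)$, for $\alpha>m$ only | $2+2\tau$, for all $\alpha>0$ |

The earlier bounds assume that a distance between candidate and true transitions is itself $\alpha$-smooth, and the FLAMBE bound also assumes Hölder rewards. Corollary 2 needs neither assumption. Its polynomial in $H$ has degree growing with $m$, as Theorem 3(b) requires of any discretization.

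### 5.2 POMDPs with Short Memory

A model has *memory $\ell$* if, under every policy, the law of $o_{h+1}$ given the observed history is a fixed kernel of the last $\ell$ observation-action pairs. This includes the $\ell$-step decodable POMDPs of Efroni et al. (2022). Finite-action bounds contain $K^\ell$, so even Theorem 2 would give $\epsilon^{-2-\ell m/\alpha}$. Dithering removes $\ell$ from the exponent.

**Theorem 5.** *Let $\mathcal M$ be a finite class of $(\alpha,L)$-smooth models with rank $d$, memory $\ell$ and a common law of $o_0$. There is an algorithm that, for every true model in $\mathcal M$, attains $\Delta\le\epsilon$ with probability $1-\delta$ in*
$$\tilde O\big(H^{9/2}d^{3/2}K_2^{\ell}\,\log(|\mathcal M|/\delta)\,\epsilon^{-2-m/\alpha}\big)$$
*episodes. The exponent $2+m/\alpha$ cannot be improved by any algorithm, even for $H=\ell=1$ and $d=2$.*

When $\ell=H$, the memory condition is vacuous and the proof does not use the rank condition. So for a fixed horizon, every finite class of smooth POMDPs can be learned with the exponent of a one-step problem.

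### 5.3 Discussion of Implementation

The reduction only draws menus and translates indices into actions. Every maximization over actions during exploration becomes an enumeration of the menu. Planning in the final model remains a continuous optimization problem, but it uses no samples. The learner in Theorem 5 searches over the model class, and we make no computational claim for it.

## 6 CONCLUSION

Reward-free model learning with smooth continuous actions reduces to its finite-action counterpart, for every model class and every order of smoothness. Fixed grids preserve accuracy at a size that we determined up to constants. Random grids need only polylogarithmically many actions in the accuracy and retain the one-step exponent. Two questions remain. We have not shown that the second term of $\lambda_2$ is necessary. The reduction also does not cover algorithms that return only a policy for one reward, such as the near-optimal method of Huang and Cheng (2026).

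## A PROOFS

### A.1 Preliminaries

We use three classical facts about a polynomial $P$ (Ransford, 1995; Rivlin, 1990).

**Three circles.** If $0<r<1<R$ and $\vartheta=\log R/\log(R/r)$, then
$$|P(1)|\le\Big(\max_{|\zeta|=r}|P|\Big)^{\vartheta}\Big(\max_{|\zeta|=R}|P|\Big)^{1-\vartheta}.$$

**Two constants in a half-disc.** Let $0<t<1$. If $|P|\le y_0$ on $[-1/t,1/t]$ and $|P|\le y_1$ on $|z|=1/t$, then $|P(\mathrm i)|\le y_0^{1-w}y_1^w$, where $w=(4/\varpi)\arctan t\le2t$.

**Chebyshev extrapolation.** Let $z$ be real, at distance $x$ from $[0,1]$. There are at most $k+1$ nodes $z_i\in[0,1]$ and weights $c_i$ such that $P(z)=\sum_ic_iP(z_i)$ whenever $\deg P\le k$, and
$$\sum_i|c_i|\le\mathsf T_k(1+2x)\le e^{2k\sqrt x}.$$
Here $\mathsf T_k$ is the Chebyshev polynomial.

A randomized policy is a deterministic policy indexed by an independent seed. If the seed is appended to the trajectory, then $\mathrm{TV}$ and $\mathcal H^2$ between two models become averages over deterministic policies. Hence deterministic policies suffice in the suprema of Section 2, and those suprema also bound the distances with the seed included.

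**Signed perturbations.** Fix $N$, a deterministic policy $\pi$, and a function $F$ of the observations with $|F|\le1/2$. The actions of $\pi$ are functions $\pi_h(o_0,\dots,o_h)$. Thus $\Delta$ is the supremum of $|\mathbb E^\pi_MF-\mathbb E^\pi_{M'}F|$ over such $\pi$ and $F$. Define $x_h\in[0,1/2]^m$ by $\chi(x_h)=\pi_h(o_0,\dots,o_h)$.

Let $\kappa=(\kappa_x)_x$ be a measurable family of complex measures on $\mathbb R^m$, with uniformly bounded support and variation. Put
$$T_h^\kappa(\cdot\mid s,x)=\int T_h\big(\cdot\mid s,\chi(x+u/N)\big)\,\kappa_x(du),$$
$$V_M(\kappa)=\int F\;\rho(ds_0)\prod_{h\in[H]}T_h^\kappa(ds_{h+1}\mid s_h,x_h).$$
If the $\kappa_x$ are probability measures, this is the mean of $F$ under the policy that draws $u_h\sim\kappa_{x_h}$ and plays $\chi(x_h+u_h/N)$. In particular, the point mass $\iota$ at zero gives $V_M(\iota)=\mathbb E_M^\pi F$. On any finite-dimensional affine family of $\kappa$, the function $V_M$ is a polynomial.

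Define the seminorm
$$\|\kappa\|_*=H\sup_{x}\ \sup_{\|f\|_{C^\alpha}\le L}\Big|\int f\big(\chi(x+u/N)\big)\,\kappa_x(du)\Big|.$$

**Lemma 1.** *(a) If $M$ is $(\alpha,L)$-smooth, then*
$$|V_M(\kappa)-V_M(\iota)|\le\tfrac12\big(e^{2\|\kappa-\iota\|_*}-1\big),\qquad |V_M(\kappa)|\le\tfrac12e^{2\|\kappa-\iota\|_*}.$$
*(b) Let $b\in\{\beta,\min(\alpha,3),\alpha\}$. If every $\kappa_x$ annihilates the polynomials of degree less than $b$, then*
$$\|\kappa\|_*\le CHLN^{-b}\sup_x\int\|u\|^b\,d|\kappa_x|.$$

*Proof.* By Definition 1, the real and imaginary parts of $T_h^\kappa-T_h^\iota$ each have variation norm at most $\|\kappa-\iota\|_*/H$. Substitute $T_h^\kappa=T_h^\iota+(T_h^\kappa-T_h^\iota)$ and expand the product. Each $T_h^\iota$ is a probability kernel, so the terms containing a difference have total norm at most $(1+2\|\kappa-\iota\|_*/H)^H-1$. This proves (a).

For (b), the chain rule gives $\|f\circ\chi\|_{C^\alpha(\mathbb R^m)}\le CL$. Subtracting the Taylor polynomial at $x$ of degree less than $b$ leaves a remainder of at most $CL\|u/N\|^b$. ∎

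### A.2 Proof of Theorem 1 and Corollary 1

Write $\Gamma=V_M-V_{M'}$ and $Q=[-1/2,1/2)^m$. We identify a function on $Q$ with the measure having that density, so that $1$ is the uniform law. We first describe perturbations that the dithered grid controls directly.

**Lemma 2.** *Let $g:Q\to[-1/2,1/2]$ have mean zero. Then $|\Gamma(1+g)|\le D_1$. If also $b:Q\to\mathbb C$ has mean zero and $\|b\|_2^2\le1/H$, then $|\Gamma(1+g+b)|\le eD_2$.*

*Proof.* We may assume that a policy sees $U,U'$, since it can sample them from their conditional law given the menu. The lattice $U+\mathbb Z^m/N$ has exactly one point $x_h+u/N$ with $u\in Q$. By periodicity, its image under $\chi$ is on the menu. Define $u'$ from $U'$ in the same way. Given the past and the current state, $u$ and $u'$ are independent and uniform on $Q$.

Select $u$ with probability $(1+g(u)-g(u'))/2$, and select $u'$ otherwise. The selected offset $u_h$ has density
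$$2\int_Q\frac{1+g(u)-g(u')}2\,du'=1+g(u).$$
This policy realizes $1+g$, which proves the first claim.

Let $P,P'$ be its laws in the two models, including the seed. Under both laws, the $u_h$ are independent with density $1+g$. Therefore
$$\Gamma(1+g+b)=\int FW\,d(P-P'),\qquad W=\prod_{h\in[H]}\Big(1+\frac{b(u_h)}{1+g(u_h)}\Big).$$
Since $b$ has mean zero, both laws give
$$\mathbb E|W|^2=\Big(1+\int_Q\frac{|b|^2}{1+g}\Big)^H\le e^2.$$
By Cauchy–Schwarz,
$$|\Gamma(1+g+b)|\le\tfrac12\mathcal H(P,P')\big(\|W\|_{L_2(P)}+\|W\|_{L_2(P')}\big)\le eD_2.\qquad∎$$

We now prove the theorem. We may assume $D_p\le1$. Put $t=\gamma/4$ and $\eta=HLN^{-\alpha}\le\lambda_1$.

**Decomposition into scales.** Let $k$ be a bounded real function supported on $Q$ such that $\int kf=f(0)$ for every polynomial $f$ of degree less than $\alpha$. The Riesz representer of evaluation at zero is such a function. Put
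$$k_j(u)=2^{jm}k(2^ju),\qquad d_0=k_0-1,\qquad d_j=k_j-k_{j-1}\quad(j\ge1).$$
Each $d_j$ is real with mean zero, and
$$\|d_j\|_\infty\le C2^{jm},\qquad\|d_j\|_2\le C2^{jm/2}.\tag{1}$$
The uniform law on $Q$ is centered, so Lemma 1(b) gives $\|1-\iota\|_*\le C\lambda_1$. It also gives $\|k_j-\iota\|_*\le C\eta2^{-j\alpha}$. Hence
$$\|d_0\|_*\le C\lambda_1,\qquad\|d_j\|_*\le C\eta2^{-j\alpha}\quad(j\ge1).\tag{2}$$

**The analytic family.** Set $r=2^{-m(1+t)/p}$ and $R=2^{\alpha(1-t)}$. For a small constant $c_0$, let $q_0$ and $q$ be the least nonnegative integers with
$$r^{q_0}\le c_0t,\qquad r^q\le\begin{cases}c_0t^2,&p=1,\\ c_0tH^{-1/2},&p=2.\end{cases}$$
Minimality and $R\le r^{-p\alpha/m}$ imply
$$R^{q_0}\le Ct^{-2\alpha/m},\qquad R^q\le Ct^{-2\alpha/m}H^{(p-1)\alpha/m}.\tag{3}$$
For an integer $J\ge1$, define
$$g_\zeta=\zeta^{q_0}d_0+b_\zeta,\qquad b_\zeta=\sum_{j=1}^J\zeta^{q+j}d_j,\qquad P(\zeta)=\Gamma(1+g_\zeta).$$
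Then $P$ is a polynomial and $P(1)=\Gamma(k_J)$. The bounds below do not depend on $J$.

**The outer circle.** For $|\zeta|=R$, (2) and (3) give
$$\|1+g_\zeta-\iota\|_*\le C\lambda_1(1+R^{q_0})+C\eta R^q\sum_{j\ge1}2^{-j\alpha t}\le Ct^{-1-2\alpha/m}\lambda_p.$$
By Lemma 1(a), $|P(\zeta)|\le e^\Lambda$, where $\Lambda=Ct^{-1-2\alpha/m}\lambda_p$ with $C$ sufficiently large.

**The inner circle.** Let $|\zeta|=r$. By (1), we have $\|b_\zeta\|_\infty\le Cr^q/t$ when $p=1$, and $\|b_\zeta\|_2\le Cr^q/t$ when $p=2$. If $c_0$ is small enough, we can therefore write
$$g_\zeta=g+\mathrm ig'+b,\qquad \|g\|_\infty,\ \|g'\|_\infty\le t/4,$$
where $g,g'$ are real and all three functions have mean zero. For $p=1$ we take $b=0$. For $p=2$ we take $b=b_\zeta$, which satisfies $\|b\|_2^2\le1/H$. Each of $g,g',b$ is a combination of the $d_j$ with coefficients of modulus at most one. By (2), each has seminorm at most $C\lambda_1$.

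Consider the polynomial $Y(z)=\Gamma(1+g+zg'+b)$. For real $|z|\le1/t$ we have $\|g+zg'\|_\infty\le1/2$, so Lemma 2 gives $|Y(z)|\le eD_p$. For complex $|z|=1/t$, Lemma 1(a) gives $|Y(z)|\le e^{C\lambda_1/t}\le e^\Lambda$. The two-constants inequality yields
$$|P(\zeta)|=|Y(\mathrm i)|\le e^{1+\Lambda}D_p^{1-2t}.$$

**Final steps.** The three-circles exponent satisfies
$$\vartheta=\frac{\alpha(1-t)}{\alpha(1-t)+m(1+t)/p}\ge\frac{1-t}{1+t}\,\theta_p\ge(1-2t)\theta_p.$$
Since $(1-2t)^2\ge1-\gamma$, we obtain $|\Gamma(k_J)|\le e^{1+\Lambda}D_p^{(1-\gamma)\theta_p}$. By Lemma 1(a), $\Gamma(k_J)\to\Gamma(\iota)$ as $J\to\infty$. Taking the supremum over $\pi$ and $F$ proves the theorem. ∎

For Corollary 1, stop the MDP after $a_h$ and emit a sign. Give the sign mean $f(s_h,a_h)$ in one model and mean zero in the other. Both models are $(\alpha,L)$-smooth. Under any policy, their total variation distance is $\mathbb E|f|/2$, and their squared Hellinger distance is at most $\mathbb Ef^2$. Apply Theorem 1. ∎

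### A.3 Proof of Theorem 2

Put $J=\lceil\log(1/\epsilon)\rceil$. After rescaling $\epsilon$, it suffices to obtain error $C\epsilon$ under the conditions
$$HLN^{-\alpha}\le\epsilon,\qquad HLN^{-2}\le1/J.\tag{4}$$
Write $y=Nx$. A family of probability measures $\kappa_x$ on $\mathbb Z^m-y$ defines a policy with actions in $G_N$.

If $\alpha\le2$, round each coordinate of $y$ independently and without bias to an adjacent integer. Lemma 1 and (4) show that this one policy has error at most $C\epsilon$. Assume from now on that $\alpha>2$, and let $n=\lceil\alpha\rceil$.

**Rounding rules.** We define four measures on $\mathbb Z^m-y$.

- $I$ is given by the tensor Lagrange weights for evaluation at $y$ from the nodes $\lfloor y\rfloor+\{0,\dots,n\}^m$. These weights are bounded by $C$, and $I-\iota$ annihilates polynomials of degree at most $n$.
- $S$ is the law of the offset obtained by unbiased rounding followed by an independent uniform shift in $\{-n,\dots,n\}^m$. It has mean zero and covariance $\operatorname{diag}(v_1,\dots,v_m)$, with $v_i\le C$. It gives each node of $I$ mass at least $(2n+1)^{-m}$, so $I\ge-CS$.
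- $B=\sum_i\frac{v_i}{2J^2}(S_i^++S_i^--2S)$, where $S_i^\pm$ is the translate of $S$ by $\pm J$ in coordinate $i$. It has zero mass, zero first moments, and the same second moments as $S$. Also $B\ge-CJ^{-2}S$.
- $E=I-S+B$. It annihilates polynomials of degree at most two.

Let $b=\min(\alpha,3)$ and $\omega=(b-2)/\alpha>0$. We have $\int\|u\|^2d|B|\le C$ and $\int\|u\|^bd|E|\le CJ$. Lemma 1(b) and (4) then give
$$\|I-\iota\|_*\le C\epsilon,\qquad\|S-\iota\|_*+\|B\|_*\le C/J,\qquad\|E\|_*\le CN^{2-b}\le C\epsilon^\omega.\tag{5}$$

**A family of grid policies.** For a small constant $c_0\le1$, put
$$\kappa(z,w)=S+c_0J^2zB+c_0wE=(1-c_0w)S+c_0(J^2z+w)B+c_0wI.$$
The lower bounds on $I$ and $B$ show that $\kappa(z,w)$ is a probability measure for $(z,w)\in[0,1]^2$. At the point
$$(z_*,w_*)=\big(-1/(c_0J^2),\ 1/c_0\big)$$
it equals $I$. Let $Y(z,w)=V_M(\kappa(z,w))=\sum_{i,j}Y_{ij}z^iw^j$. By (5) and Lemma 1(a), for all complex $z,w$,
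$$|Y(z,w)|\le\exp\big(C(1+J|z|+\epsilon^\omega|w|)\big).$$

**Truncation.** Let $R=1/c_0$. Cauchy's estimate on $|z|=eR$ and $|w|=eR\epsilon^{-\omega}$ gives, for a constant $C_1$,
$$|Y_{ij}|R^{i+j}\le e^{C_1J}e^{-i-j}\epsilon^{\omega j}.$$
Keep only the terms with
$$i\le k_1=\lceil(C_1+1)J\rceil,\qquad j\le k_2=\lceil3(C_1+1)/\omega\rceil.$$
Since $J\le3\log(1/\epsilon)$, the discarded terms sum in modulus to at most $Ce^{-J}\le C\epsilon$ whenever $|z|,|w|\le R$. This region contains $[0,1]^2$ and $(z_*,w_*)$.

**Extrapolation.** Apply Chebyshev extrapolation in each variable. We obtain $O(J)$ nodes $(z_i,w_i)\in[0,1]^2$ and weights $c_i$ that reproduce the truncated polynomial at $(z_*,w_*)$. They do not depend on $M$ or $F$, and
$$\sum_i|c_i|\le\exp\Big(\frac{2k_1}{\sqrt{c_0}\,J}+2k_2\sqrt R\Big)\le C.$$
Hence $|V_M(I)-\sum_ic_iY(z_i,w_i)|\le C\epsilon$. Each $Y(z_i,w_i)$ is the mean of $F$ under a grid policy. Finally, (5) and Lemma 1(a) give $|V_M(I)-V_M(\iota)|\le C\epsilon$. This proves the first claim, and subtracting it for two models proves the second. ∎

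### A.4 Proof of Theorem 3

Fix a smooth function $\varphi$ supported in $(-1/2,1/2)^m$ with $0\le\varphi\le1=\varphi(0)$. Divide $\mathcal A$ into $n^m$ equal cubes. For a cube with center $a_*$, the *bump of height $\epsilon$* is $\epsilon\varphi(n(a-a_*))$. Its $C^\alpha$ norm is at most $1/4$ when $\epsilon\le cn^{-\alpha}$.

**Part (a).** Take $n=\lfloor(c/\epsilon)^{1/\alpha}\rfloor$. The interior of some cube meets the menu with probability at most $K/n^m\le CK\epsilon^{m/\alpha}$. Let $f$ be its bump of height $\epsilon$. The first action produces a coin with success probability $1/2$ in one model and $1/2+f(a)$ in the other. All later steps are idle.

Then $\Delta=\epsilon$. The two coins have $\mathrm{TV}\le\epsilon$ and $\mathcal H^2\le4\epsilon^2$, and they are identical when the menu misses the open cube. Averaging over the menu gives the claim.

**Part (b).** A live state displays a fresh uniform target $y\in\mathcal A$. At each of the first $H-1$ steps, action $a$ leads to an absorbing dead state with probability $c\|a-y\|^\beta$, and otherwise to a new live state. At the last step, a live state moves to $+$ in $M$ and to $-$ in $M'$. For small $c$, these models are $(\alpha,1)$-smooth, and each transition has rank two. Playing $a=y$ shows that $\Delta=1$.

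Balls of radius $cK^{-1/m}$ around $K$ points cover at most half of $\mathcal A$. Since the target is independent of the menu, every discretized policy dies with conditional probability at least $cK^{-\beta/m}$ at each of these steps. It survives with probability at most $\exp(-cHK^{-\beta/m})$.

The two models can be coupled to agree until some episode survives. This bounds $\Delta_\nu$. It also bounds the total variation between $n$-episode transcripts by $n\exp(-cHK^{-\beta/m})$, and a test that succeeds with probability $2/3$ requires this to be at least $1/3$.

**Part (c), first term.** Let $n=\lfloor|G|^{1/m}\rfloor+1\le2|G|^{1/m}$. Some open cube, with center $a_*$, misses $G$. In one model, each step enters a visible absorbing state with probability given by that cube's bump of height $cn^{-\alpha}$. In the other model, this never happens. Then $\Delta_G=0$ and $\Delta\ge1-\exp(-cHn^{-\alpha})$. The hypothesis $\Delta\le\epsilon$ forces $n^\alpha\ge cH/\epsilon$.

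**Part (c), second term.** For a small constant $c_0$, define
$$t=\min\Big\{c_0,\frac{4n^2}{H-1}\Big\},\qquad\lambda=\frac{t(H-1)}{4n^2}\le1,\qquad k=\Big\lfloor\log_3\frac1{e\epsilon}\Big\rfloor.$$
Write $\mathsf T_k(x)=\sum_{j=0}^kb_jx^j$. The Chebyshev recurrence gives $\sum_j|b_j|\le3^k$, so
$$Z=\sum_j|b_j|e^{j\lambda/k}\le1/\epsilon.$$

Draw a hidden type $j$ with probability $|b_j|e^{j\lambda/k}/Z$. At each of the first $H-1$ steps, the process survives with probability $\exp(-t(j/k)\|a-a_*\|^2)$. Nothing is observed until the last step, which emits a sign. A survivor emits $\operatorname{sign}(b_j)$ in $M$ and the opposite sign in $M'$. Otherwise the sign is fair. For small $c_0$, both models are $(\alpha,1)$-smooth.

A deterministic policy is now just an action sequence. Put $x=t\sum_{h<H-1}\|a_h-a_*\|^2$. The final sign has mean $\pm\mathsf T_k(e^{(\lambda-x)/k})/Z$ in the two models, and the total variation distance is the modulus of this mean.

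Actions in $G$ lie at distance at least $1/(2n)$ from $a_*$, so they give $x\ge\lambda$. Hence $\Delta_G\le1/Z$. Playing $a_*$ throughout, and using $\cosh s\le e^{s^2/2}$ and $\mathsf T_k(\cosh s)=\cosh ks$, gives
$$\Delta\ge\frac{\mathsf T_k(e^{\lambda/k})}Z\ge\frac{e^{\sqrt{2\lambda k}}}{2Z}.$$
Since $\epsilon\le1/Z$, the hypothesis implies $\lambda\le\log^2(2A+2)/(2k)$. For small $\epsilon$ this is less than one, so $t=c_0$. It follows that $n^2\ge c_AH\log(1/\epsilon)$. Combining the two lower bounds on $n$ proves the claim. ∎

### A.5 Proof of Theorem 4

Part (i) follows from Theorem 2, applied with $\epsilon/2$.

For (ii) and (iii), use Theorem 1 with $p=1$ and $p=2$, respectively. Set
$$\gamma=1/\log(e^3/\epsilon),\qquad\xi=(\epsilon/e^3)^{1/\theta_p}.$$
Choose the least $N$ for which the prefactor is at most $e^2$. Then $2N^m$ has the stated order $K_p$. On the event $D_p\le\xi$,
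$$\Delta\le e^2(\epsilon/e^3)^{1-\gamma}=\epsilon.\qquad∎$$

### A.6 Proof of Corollary 2

For $|v|\le1$, the normalization gives $\|\int\psi v\,d\mu\|_1\le2d$. Every model built from $\Phi\times\Psi$ is therefore smooth with $L=\max(1,2dL_\Phi)$.

The model $M_\nu$ has features $\phi(s,\mathbf a_i)$ and $\psi(s')$ with respect to the base measure $\mu\otimes\nu$. Its rank, normalization and class sizes are unchanged. If a fixed initial state is required, one extra step and one extra feature coordinate provide it.

We use Agarwal et al. (2020, Theorem 2) and Cheng et al. (2023, Theorem 3). With probability $1-\delta$, their algorithms return a model from these classes satisfying
$$\mathbb E^\pi\,\mathrm{TV}\big(\widehat T_h(\cdot\mid s_h,a_h),T_h(\cdot\mid s_h,a_h)\big)\le\xi$$
for all $h$ and all Markov policies $\pi$. Up to logarithmic factors, including those in $|\Phi||\Psi|/\delta$, they use $H^{22}K^9d^7\xi^{-10}$ and $H^3d^2K(d^2+K)\xi^{-2}$ episodes, respectively.

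In an MDP, every policy has the same state-action marginals as some Markov policy. Coupling step by step therefore gives $\Delta_\nu\le H\xi$. Apply Theorem 4(i). ∎

### A.7 Proof of Theorem 5

Discretization preserves rank and memory. By Theorem 4(iii), it suffices to attain $\mathcal H_\nu\le\xi$ with $K$ actions in
$$\tilde O\big(H^{9/2}d^{3/2}K^\ell\log(|\mathcal M|/\delta)/\xi^2\big)$$
episodes. The argument combines likelihood elimination (Liu et al., 2023) with a volumetric bound (Jiang et al., 2017). We include it because we need the conclusion in Hellinger distance. Throughout the upper bound, all models are discretized, and $M^*$ is the true one.

**Error decomposition.** Let $g_{M,h}\in[0,2]$ be the squared Hellinger distance between the next-observation kernels of $M$ and $M^*$ at step $h$. It is a function of the last $\ell$ observation-action pairs. Let $\pi^h$ follow $\pi$ through step $h-\ell$ and act uniformly afterwards. Put $e_h(\pi,M)=\mathbb E_{M^*}^{\pi^h}g_{M,h}$. Then
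$$\mathcal H^2(P_M^\pi,P_{M^*}^\pi)\le HK^\ell\sum_he_h(\pi,M),\qquad e_h(\pi,M)\le4\mathcal H^2(P_M^{\pi^h},P_{M^*}^{\pi^h}).\tag{6}$$

For the first inequality, consider the processes that use $M^*$ for the first $h$ steps and $M$ afterwards. Consecutive ones have squared distance $\mathbb E_{M^*}^\pi g_{M,h}$, which is at most $K^\ell e_h(\pi,M)$ by importance sampling. Sum using the triangle inequality and Cauchy–Schwarz.

For the second, $\sqrt{e_h}$ is the distance between two laws that share the history law of $M^*$ and differ in the next kernel. By data processing, each is within $\mathcal H(P_M^{\pi^h},P_{M^*}^{\pi^h})$ of the corresponding law under $M$.

We also have a factorization
$$e_h(\pi,M)=\langle x_h(\pi),w_h(M)\rangle,\qquad\|x_h\|_2\le1,\quad\|w_h\|_2\le2\sqrt d.\tag{7}$$
For $h\ge\ell$, take
$$x_h=\mathbb E^\pi_{M^*}\phi_{h-\ell}(s_{h-\ell},a_{h-\ell}),\qquad w_h=\int\psi_{h-\ell}(s)\,\mathbb E_{M^*}^{\mathrm{unif}}[g_{M,h}\mid s_{h-\ell+1}=s]\,d\mu(s).$$
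For $h<\ell$, the quantity $e_h$ does not depend on $\pi$, and (7) is immediate.

**Algorithm.** Set
$$\eta=\frac{\xi^2}{4H^2K^\ell},\qquad J=\lceil CHd\log(d/\eta)\rceil,\qquad b=\log\frac{2HJ|\mathcal M|}\delta,\qquad n=\Big\lceil\frac{24b\sqrt J}\eta\Big\rceil.$$
Start with all of $\mathcal M$ and run at most $J$ rounds. If all surviving pairs have $\mathcal H_\nu\le\xi$, return a survivor. Otherwise choose a policy $\pi_t$ under which two survivors have Hellinger distance above $\xi$. For each $h$, collect a batch of $n$ episodes with $\pi_t^h$. Delete every model whose log-likelihood on some batch is more than $b$ below the maximum over $\mathcal M$ on that batch.

**Concentration.** Let $X$ be the likelihood ratio of $M$ to $M^*$ on one batch. Conditionally on the past, $\mathbb EX\le1$ and $\mathbb E\sqrt X\le e^{-n\mathcal H^2/2}$, where $\mathcal H$ is the distance for one episode. Markov's inequality gives $\Pr(X>e^b)\le e^{-b}$. If $n\mathcal H^2\ge3b$, it also gives $\Pr(X\ge e^{-b})\le e^{-b}$.

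By a union bound and (6), with probability $1-\delta$ the true model always survives, and every survivor $M$ satisfies
$$e_h(\pi_s,M)\le12b/n\qquad\text{for all }h\text{ and all completed rounds }s.\tag{8}$$

**Number of rounds.** In round $t$, one of the two selected models, say $M_t$, is at distance above $\xi/2$ from $M^*$ under $\pi_t$. By (6), some $h_t$ has $e_{h_t}(\pi_t,M_t)\ge\eta$. Write $x_t=x_{h_t}(\pi_t)$ and $w_t=w_{h_t}(M_t)$, and put
$$\Sigma_t=\frac{\eta^2}{16d}\,\mathrm{Id}+\sum_{s<t:\,h_s=h_t}x_sx_s^\top.$$
By (7) and (8), $w_t^\top\Sigma_tw_t\le\eta^2/2$. Since $\langle x_t,w_t\rangle\ge\eta$, we have $x_t^\top\Sigma_t^{-1}x_t\ge2$. Adding $x_tx_t^\top$ therefore at least triples the determinant.

If one value of $h_t$ occurs $k$ times, comparing determinant and trace gives $3^k\le(1+16k/\eta^2)^d$. Hence $k=O(d\log(d/\eta))$, and the algorithm stops before round $J$ when the constant in $J$ is large enough. It uses at most $JHn$ episodes, which is the required bound.

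**Optimality of the exponent.** This is the standard bandit construction. Let $H=1$ and $k=\lfloor(c/\epsilon)^{1/\alpha}\rfloor$. Take the fair coin together with its $k^m$ perturbations by bumps of height $3\epsilon$, as in Section A.4. Then $\log|\mathcal M|=O(\log(1/\epsilon))$, and an $\epsilon$-accurate learner distinguishes the fair coin from each alternative.

In $n$ episodes under the fair coin, some open cube is visited at most $n/k^m$ times in expectation. The Kullback–Leibler divergence to the corresponding alternative is at most $C\epsilon^2n/k^m$. By Pinsker's inequality, success with probability $2/3$ requires $n\ge c\epsilon^{-2-m/\alpha}$. ∎
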